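# Simulated Annealing with Restarts Has Optimal Worst-Case Convergence Time for Lipschitz Costs on Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must Simulated Annealing (SA) run before it has visited a global optimum? We answer this question, in the worst case and up to a polynomial factor, for problems with $n$ parameters in $\{0,\dots,q-1\}$ in which a move changes one parameter by $\pm1$. Scale the cost so that a move changes it by at most 1, and suppose its minimum lies at least $g$ below its mean. Let $K(g)$ be the number of states whose parameters sum to at most $n(q-1)/2-g$. We prove that SA, restarted from uniformly random states, finds an exact optimum in expected time $\mathrm{poly}(n,q)\,K(g)$. One cooling schedule serves for every such cost function and every $g$.

We also show that every algorithm that accesses the cost only through evaluations needs $\Omega(K(g))$ of them in the worst case. SA is therefore optimal among all such algorithms. For binary parameters and $g=\gamma n$, the common bound is $2^{nH_2(1/2-\gamma)}$ up to polynomial factors, where $H_2$ is the binary entropy. The proof makes no assumption about barriers or mixing times.

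When each parameter moves along an arbitrary fixed connected graph, we prove optimality of the exponent up to a factor $1-1/e$ in $g$. We also give upper bounds for 2-opt moves and for Ising problems on random graphs with random signs.

## 1 Introduction

### 1.1 Basic Ideas

SA [16] minimizes a cost function by a random walk which accepts every downhill move and some uphill moves. Uphill moves become rarer as a parameter called the temperature falls. Following Rajasekaran [24], we say that SA has *converged* once it has visited a global optimum.

At low temperatures the walk can be trapped for an exponentially long time, so it need not be anywhere near equilibrium. Our analysis does not require it to be. We fix an optimal state and run the schedule backwards from it, heating instead of cooling. The probability that the cooling run ends at this state is large if the heating run has a high cost at low temperatures. The heating run may also be trapped. But at most times its probability flows are almost balanced, and a distribution with balanced flows cannot lie far below the mean cost. On a grid we find exactly how far it can lie, and this gives the exact exponent.

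### 1.2 Previous Work

The classical theory [22, 13, 8] describes convergence in the limit in terms of the barriers of the cost function. Rajasekaran [24] proved a general time bound of order $[d\exp(\Delta/T)]^D$. Here $d$ and $D$ are the degree and diameter of the state graph, $\Delta$ is the largest change in cost in one move, and $T$ is the lowest temperature. He left tighter bounds as an open problem. For $n$ binary parameters his bound is at least $n^n$, although there are only $2^n$ states.

Much later work concerns particular problems. There are approximation guarantees for spanning trees [11] and for minor-free graphs [27]. There are also exponential lower bounds [25, 7, 9].

Other algorithms exploit a large difference between the mean and the optimum of a constraint satisfaction problem. These include the quantum algorithm of [10] and its classical counterpart [18]. Kutzkov [17] beats exhaustive search on several random and expanding families. For explicitly given constraints of bounded degree, algebraic methods now beat exhaustive search in general [1]. Our lower bound does not apply to methods that inspect a formula for the cost, and our upper bound does not need one.

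Several of our tools are known.

- The reversal identity in Lemma 3.1 is that of Jarzynski [15] and Neal [23]. Burda, Grosse and Salakhutdinov [6] used reverse annealing to estimate the probability of a given state.
- The use of entropy dissipation to study a chain that has not mixed goes back to Holley [14], and was developed for optimization by Liu et al. [19].
- Section 4 adapts arguments from the concentration of measure [21, 26, 20]. The extremal sets and rate functions appearing there are those of [4, 2].
- The lower bound is a needle-in-a-haystack argument in the black-box model of [12].

The new result is that a cooling run of polynomial length attains these extremal bounds for every cost function in the class.

### 1.3 Contents of this paper

Section 3 bounds from below the probability that a cooling run ends at any prescribed state. The bound holds for every monotone schedule.

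Section 4 contains the main result, the matching bounds for grids (Theorems 4.1 and 4.2). It also treats other neighborhoods. Section 5 replaces the bound on each move by a bound on the sum of squared changes, and applies this to random graphs.

### 1.4 Some Definitions and Preliminaries

Let $C$ be a real cost function on a set of $N$ states. A bar denotes the uniform mean, and $\nu(C)$ denotes the mean under a distribution $\nu$. The *gap* of $C$ is $\bar C-\min C$, and its *range* is $R=\max C-\min C$. A function on a graph is *1-Lipschitz* if it changes by at most 1 along each edge.

We write $S(\nu)$ for entropy and $D(\nu\|\mu)$ for relative entropy, with natural logarithms. We use two standard inequalities [5]. The first is Pinsker's inequality, $\|\nu-\mu\|_1^2\le 2D(\nu\|\mu)$. The second is

$$\nu(F)\le D(\nu\|\mu)+\ln\mu(e^F)\qquad\text{for every real function }F. \tag{1}$$

A *black-box algorithm* is a randomized algorithm which knows the state graph and learns about $C$ only by evaluating it at states of its choice. Its other computation and its memory are unlimited.

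## 2 A Model for SA

The states are the nodes of an undirected *state graph*. A neighbor is generated by a symmetric stochastic matrix $P$ whose off-diagonal entries vanish outside the edges. We assume that $P(x,y)\ge\theta>0$ on every edge and that $P(x,x)\ge1/2$. The second assumption says that at least half the steps are idle.

At inverse temperature $\beta$ the transition probabilities are

$$M_\beta(x,y)=P(x,y)\min\{1,e^{-\beta(C(y)-C(x))}\}\qquad(y\ne x),$$

and the remaining probability is assigned to $x$. A *schedule* is a sequence $0=\beta_0\le\beta_1\le\dots\le\beta_t$. It is *linear* if its increments are equal.

**procedure** Anneal$(\beta_1,\dots,\beta_t)$;

> Choose $X_0$ uniformly at random;
>
> *for* $s=1,\dots,t$ *do* draw $X_s$ from $M_{\beta_s}(X_{s-1},\cdot)$;
>
> Report the cheapest state visited.

*SA with restarts* makes independent runs of this procedure. Its convergence time is the total number of steps until a global optimum is visited.

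The *imbalance* of a distribution $\nu$ at $\beta$ is the following sum over ordered pairs:

$$\iota_\beta(\nu)=\sum_{x,y}\bigl|\nu(x)M_\beta(x,y)-\nu(y)M_\beta(y,x)\bigr|.$$

The Gibbs distribution, proportional to $e^{-\beta C}$, has imbalance zero. A distribution confined to one deep valley can also have very small imbalance.

Let $w:[0,\infty)\to[0,\infty)$ be nondecreasing and let $\Lambda\ge0$. We call $(w,\Lambda)$ a *depth bound* for $C$ if

$$\bar C-\nu(C)\le w(\beta)+\Lambda\,\iota_\beta(\nu)\qquad\text{for all }\beta\ge0\text{ and all }\nu. \tag{2}$$

## 3 Convergence of SA

We begin with two facts about imbalance. Write $z_+=\max\{z,0\}$.

**Fact 3.1** *If $x,y$ are neighbors and $|C(x)-C(y)|\le\delta$, then*

$$\bigl(e^{-\beta\delta}\nu(x)-\nu(y)\bigr)_+\le\theta^{-1}\bigl|\nu(x)M_\beta(x,y)-\nu(y)M_\beta(y,x)\bigr|.$$

This holds because $M_\beta(x,y)\ge e^{-\beta\delta}P(x,y)$ and $M_\beta(y,x)\le P(x,y)$.

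Now fix a state $x$ and a schedule, and write $M_s=M_{\beta_s}$. The *heating run* starts at $Y_t=x$ and draws $Y_{s-1}$ from $M_s(Y_s,\cdot)$, for $s=t,\dots,1$. Let $\nu_s$ be the law of $Y_s$, and put

$$u=\ln N+\sum_{s=1}^t(\beta_s-\beta_{s-1})\bigl(C(x)-\nu_{s-1}(C)\bigr). \tag{3}$$

The same quantity controls both the success of the cooling run and the imbalance of the heating run.

**Lemma 3.1** *We have $\Pr[X_t=x]\ge e^{-u}$ and $\sum_{s=1}^t\iota_{\beta_s}(\nu_{s-1})^2\le2u$.*

**Proof.** Let $W=\sum_s\beta_s\bigl(C(Y_{s-1})-C(Y_s)\bigr)$. Summation by parts gives $u=\ln N-\mathbb E W$. The symmetry of $P$ gives

$$M_s(z,y)=M_s(y,z)\,e^{\beta_s(C(z)-C(y))}. \tag{4}$$

Apply (4) to each step of every cooling path that ends at $x$, and sum over the paths. By Jensen's inequality,

$$\Pr[X_t=x]=N^{-1}\,\mathbb E\,e^{W}\ge N^{-1}e^{\mathbb E W}=e^{-u}.$$

For the second claim, define two probability distributions on pairs of states:

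$$J_s(y,z)=\nu_s(y)M_s(y,z),\qquad J'_s(y,z)=\nu_{s-1}(z)M_s(z,y).$$

The second is positive wherever the first is. By (4),

$$D(J_s\|J'_s)=S(\nu_{s-1})-S(\nu_s)-\beta_s\,\mathbb E\bigl[C(Y_{s-1})-C(Y_s)\bigr].$$

Since $S(\nu_t)=0$ and $S(\nu_0)\le\ln N$, it follows that $\sum_sD(J_s\|J'_s)\le u$.

The triangle inequality gives

$$\iota_{\beta_s}(\nu_{s-1})\le\sum_{y\ne z}|J_s(y,z)-J'_s(y,z)|+\sum_y|\nu_s(y)-\nu_{s-1}(y)|\bigl(1-M_s(y,y)\bigr).$$

Because $M_s(y,y)\ge1/2$, the last sum is at most $\sum_y|J_s(y,y)-J'_s(y,y)|$. Hence $\iota_{\beta_s}(\nu_{s-1})\le\|J_s-J'_s\|_1$, and Pinsker's inequality finishes the proof. □

**Theorem 3.1** *Let $(w,\Lambda)$ be a depth bound for $C$. Take any schedule with final value $\beta=\beta_t$ and with all increments at most $\eta$. Then every state $x$ satisfies*

$$\Pr[X_t=x]\ge\frac1N\exp\Bigl(\beta\bigl(\bar C-C(x)\bigr)-\int_0^\beta w(b)\,db-\mathcal E\Bigr),$$

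*where*

$$\mathcal E=\eta\,w(\beta)+\Lambda\sqrt{2\eta\beta(\ln N+\beta R)}.$$

**Proof.** Put $\eta_s=\beta_s-\beta_{s-1}$. Substituting (2) in (3) gives

$$u\le\ln N-\beta\bigl(\bar C-C(x)\bigr)+\sum_s\eta_sw(\beta_s)+\Lambda\sum_s\eta_s\,\iota_{\beta_s}(\nu_{s-1}).$$

Since $w$ is nonnegative and nondecreasing, the first sum is at most $\int_0^\beta w+\eta w(\beta)$.

We have $\sum_s\eta_s^2\le\eta\beta$. By the Cauchy–Schwarz inequality and Lemma 3.1, the second sum is therefore at most $\sqrt{2\eta\beta u}$. Also $u\le\ln N+\beta R$, by (3). The theorem now follows from $\Pr[X_t=x]\ge e^{-u}$. □

**Observation.** Suppose $\Lambda$, $\beta$, $w(\beta)$, $R$ and $\ln N$ are polynomially bounded. Then a linear schedule of polynomial length has $\mathcal E\le1$, however slowly the chain mixes. The theorem also applies to every initial part of a schedule. So the best final temperature need not be known, provided that the run passes through it.

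## 4 Cost Functions with Bounded Increments

### 4.1 Definitions

Let $H_1,\dots,H_n$ be connected graphs with at most $q$ nodes each. We call a state graph *layered* over $H_1,\dots,H_n$ if its states can be identified with the tuples $(a_1,\dots,a_n)$, $a_i\in H_i$, in such a way that the following holds. For every $i$, every prefix $v$ of length $i-1$, and every edge $\{a,a'\}$ of $H_i$, the state graph contains a perfect matching between the states with prefix $(v,a)$ and those with prefix $(v,a')$.

Let $\Delta_i$ be an upper bound on the change in cost along these matchings at level $i$, and let $\Delta=\max_i\Delta_i$.

**Examples.** In the product graph $H^n$, a move changes one parameter along an edge of $H$. This graph is layered over $n$ copies of $H$. The *grid* is the case in which $H$ is the path $0,1,\dots,q-1$.

The orderings of $n$ cities, with segment reversals (2-opt moves) as edges, are layered over complete graphs. Take $a_i$ to be the rank of the $i$th city among those not yet visited. The matching reverses the segment from position $i$ to the position of the other city.

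For a connected graph $H$ and $b\ge0$, define

$$w_H(b)=\max\bigl(\bar h-\rho(h)\bigr).$$

The maximum is over 1-Lipschitz functions $h$ on $H$, and over distributions $\rho$ satisfying $\rho(a)\le e^b\rho(a')$ for all neighbors $a,a'$. The function $w_H$ is nondecreasing and takes values in $[0,|H|-1]$.

### 4.2 The Depth Bound

**Lemma 4.1** *On a layered state graph, a depth bound is given by*

$$w(\beta)=\sum_{i=1}^n\Delta_i\,w_{H_i}(\beta\Delta_i),\qquad\Lambda=2q^2\Delta/\theta.$$

**Proof.** Fix $\beta$ and $\nu$. For a level $i$ and a prefix $v$ of length $i-1$, let $h(a)$ be the uniform mean of $C$ over the states with prefix $(v,a)$. Let $\rho(a)$ be the total $\nu$-mass of those states, and put $b=\beta\Delta_i$.

The matchings show that $h$ changes by at most $\Delta_i$ along each edge of $H_i$. Also $\bar h$ is the uniform mean of $C$ over the states with prefix $v$. Telescoping over the levels gives

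$$\bar C-\nu(C)=\sum_{i,v}\sum_a\rho(a)\bigl(\bar h-h(a)\bigr). \tag{5}$$

Define

$$\epsilon_{i,v}=\sum_{(a,a')}\bigl(e^{-b}\rho(a)-\rho(a')\bigr)_+,$$

where the sum is over ordered pairs of neighbors in $H_i$. Apply Fact 3.1 along the matchings. An ordered pair of matched states determines $i$, $v$, $a$ and $a'$, so no pair is used twice. Thus

$$\sum_{i,v}\epsilon_{i,v}\le\iota_\beta(\nu)/\theta. \tag{6}$$

We now round $\rho$ up by setting

$$\hat\rho(a')=\max_a\,e^{-b\,\mathrm{dist}(a,a')}\rho(a).$$

Following a shortest path from $a$ to $a'$ shows that $\rho(a')\ge e^{-b\,\mathrm{dist}(a,a')}\rho(a)-\epsilon_{i,v}$. Hence $0\le\hat\rho-\rho\le\epsilon_{i,v}$ at every node.

For neighbors $a,a'$ we have $\hat\rho(a)\le e^b\hat\rho(a')$. The definition of $w_{H_i}$ therefore gives

$$\sum_a\hat\rho(a)\bigl[\bar h-h(a)-\Delta_iw_{H_i}(b)\bigr]\le0.$$

Each bracket is at most $2q\Delta$ in absolute value, so replacing $\hat\rho$ by $\rho$ changes the sum by at most $2q^2\Delta\,\epsilon_{i,v}$. For each $i$, the masses $\rho(a)$ sum to 1 over all $v$ and $a$. Summing over $i$ and $v$, and using (5) and (6), proves the lemma. □

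Put

$$\psi_q(b)=\ln\Bigl(\frac1q\sum_{j=0}^{q-1}e^{b((q-1)/2-j)}\Bigr).$$

**Lemma 4.2** *If $H$ is connected and has $q$ nodes, then $w_H(b)\le\psi_q'(b)$. If $H$ is complete, then also $w_H(b)\le b/4$.*

**Proof.** Sort the values of $h$ as $h_0\le\dots\le h_{q-1}$. Separately sort the values of $\rho$ as $\rho_0\ge\dots\ge\rho_{q-1}$. Every nontrivial cut of $H$ contains an edge, so $h_{j+1}-h_j\le1$ and $\rho_j\le e^b\rho_{j+1}$.

Let $\pi$ be the distribution with $\pi_j$ proportional to $e^{-bj}$. The ratio $\rho_j/\pi_j$ is nondecreasing in $j$, while $\rho_j$ is nonincreasing. Hence

$$\frac{j+1}q\le\sum_{l\le j}\rho_l\le\sum_{l\le j}\pi_l.$$

The rearrangement inequality gives $\rho(h)\ge\sum_j\rho_jh_j$. Summing by parts,

$$\bar h-\rho(h)\le\sum_{j=0}^{q-2}(h_{j+1}-h_j)\Bigl(\sum_{l\le j}\rho_l-\frac{j+1}q\Bigr)\le\sum_{j=0}^{q-2}\Bigl(\sum_{l\le j}\pi_l-\frac{j+1}q\Bigr).$$

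The last expression equals $(q-1)/2-\sum_jj\pi_j=\psi_q'(b)$.

Now let $H$ be complete. The values of $h$ lie in an interval of length 1, so $\bar h-\rho(h)$ is at most the total variation distance of $\rho$ from the uniform distribution. A set containing a fraction $\alpha$ of the nodes has $\rho$-mass at most $\alpha e^b/(\alpha e^b+1-\alpha)$. This expression equals $\alpha$ at $b=0$, and its derivative in $b$ is at most $1/4$. □

### 4.3 Matching Bounds on the Grid

Consider the grid $\{0,\dots,q-1\}^n$, with $n\ge3$ and $q\ge2$. With probability $1/2$ the walk is idle. Otherwise it proposes to change a uniformly chosen parameter by a uniformly chosen sign, and stays put if this would leave the grid. Thus $\theta=1/(4n)$.

We divide the cost by a known upper bound on its change in one move, so that it is 1-Lipschitz. Write $|x|=\sum_ix_i$ and $m=n(q-1)/2$. The mean distance from any fixed state is at most $m$, so the gap is at most $m$. For $0<g\le m$ define

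$$K(g)=\#\{x:\ |x|\le m-g\}.$$

**Theorem 4.1** *Use the linear schedule from $0$ to $\ln n$ of length $t=\lceil1024\,n^3q^5\ln^3n\rceil$. For every 1-Lipschitz cost with gap at least $g>0$, one run visits any specified global optimum with probability at least*

$$\frac1{e\,n^2q\,K(g)}.$$

*Consequently SA with restarts has expected convergence time $O(n^5q^6\ln^3n)\,K(g)$. For every integer $k\ge1$, it converges within $2kn^2qK(g)$ runs with probability at least $1-2^{-k}$.*

**Proof.** By Lemmas 4.1 and 4.2, we may take $w=n\psi_q'$ and $\Lambda=8nq^2$. Note that $w\le m$ and

$$N\exp\int_0^\beta w=\sum_xe^{\beta(m-|x|)}. \tag{7}$$

We first choose a temperature. Let $N_l$ be the number of states with $|x|=l$. This sequence is symmetric about $m$. It is also log-concave, being a convolution of log-concave sequences without internal zeros. Put

$$j=\lfloor m-g\rfloor,\qquad\beta^*=\ln(N_{j+1}/N_j).$$

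Since $j<m$, we have $0\le\beta^*\le\ln(N_1/N_0)=\ln n$. By log-concavity, $N_le^{-\beta^*l}$ is largest at $l=j$. There are $2m+1\le nq$ values of $l$, so

$$\sum_xe^{\beta^*(m-g-|x|)}\le e^{\beta^*}\,nq\,N_j\le n^2q\,K(g). \tag{8}$$

Let $s$ be the last step with $\beta_s\le\beta^*$. Apply Theorem 3.1 to the first $s$ steps, with $\eta=(\ln n)/t$. Since $R\le n(q-1)$, we have $\ln N+\beta_sR\le2nq\ln n$. Therefore

$$\mathcal E\le\eta m+16\sqrt{n^3q^5\ln^3n/t}\le\eta m+\tfrac12.$$

Also, because $\psi_q$ is nondecreasing and $g\le m$,

$$\beta_sg-n\psi_q(\beta_s)\ge\beta^*g-n\psi_q(\beta^*)-\eta m.$$

Finally $2\eta m\le1/2$. By (7) and (8), every global optimum $x^*$ satisfies

$$\Pr[X_s=x^*]\ge e^{-1}\,\frac{e^{\beta^*g}}{\sum_xe^{\beta^*(m-|x|)}}\ge\frac1{e\,n^2q\,K(g)}.$$

The remaining claims follow from the independence of the runs and from $e^{-2k/e}\le2^{-k}$. □

Next we show that no black-box algorithm does substantially better.

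**Lemma 4.3** *Let $L$ be an integer-valued 1-Lipschitz function on any state graph. Let $g>0$, and suppose $A=\{x:L(x)\le\bar L-g\}$ is nonempty. For every black-box algorithm making at most $Q$ evaluations, there is an integer-valued 1-Lipschitz cost, with gap at least $g$ and a unique optimum, for which the algorithm outputs the optimum with probability at most $(Q+1)/|A|$.*

**Proof.** Put $j=\lfloor\bar L-g\rfloor$ and $C_0=\max\{L,j+1\}$. For $z\in A$, let $C_z$ agree with $C_0$ except that $C_z(z)=j$.

Every neighbor $y$ of $z$ has $L(y)\le j+1$, and so $C_z(y)=j+1$. Thus $C_z$ is 1-Lipschitz, and $z$ is its unique optimum. Since $C_z\ge L$ everywhere, its gap is at least $\bar L-j\ge g$.

Fix the coin flips of the algorithm and run it on $C_0$. It evaluates or outputs at most $Q+1$ states. If $z$ is not among these, the algorithm behaves identically on $C_z$ and fails. Averaging over a uniform $z\in A$ and over the coin flips proves the lemma. □

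Taking $L(x)=|x|$, we obtain the following.

**Theorem 4.2** *Let $0<g\le m$. Any black-box algorithm which finds an optimum with probability at least $1/2$, for every 1-Lipschitz cost on the grid with gap at least $g$, needs at least $K(g)/2-1$ evaluations in the worst case.*

Thus the single schedule of Theorem 4.1 is optimal for all $g$ at once, up to a factor polynomial in $n$ and $q$.

**Corollary 4.1** *Consider 1-Lipschitz costs on $n$ binary parameters with gap at least $\gamma n$, where $0<\gamma\le1/2$. Up to factors polynomial in $n$, the worst-case convergence time of SA with restarts and the worst-case complexity of black-box minimization are both $2^{nH_2(1/2-\gamma)}$.*

**An Example.** Suppose a $d$-regular graph has a cut containing a fraction $1/2+a$ of its edges. Moving one vertex changes the size of a cut by at most $d$, so we may take $\gamma=a/2$. SA with restarts then finds a maximum cut in expected time $\mathrm{poly}(n)\,2^{nH_2((1-a)/2)}$, whatever the degree.

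**Observation.** Short runs already give almost the optimal exponent. Fix $q$ and $0<\gamma<(q-1)/2$, and let $g=\gamma n$. The value of $\beta$ maximizing $\beta\gamma-\psi_q(\beta)$ is then a constant. A linear schedule of $\ell n$ steps ending there has $\mathcal E=O(n/\sqrt\ell)$. So $O(\epsilon^{-2})$ steps per parameter in each run bring the exponent within $\epsilon n$ of the optimum.

### 4.4 Other Neighborhoods

Fix any connected graph $H$ with $q\ge2$ nodes. For a 1-Lipschitz function $h$ on $H$, let

$$\phi_h(\lambda)=\ln\Bigl(\frac1q\sum_ae^{\lambda(\bar h-h(a))}\Bigr).$$

Taking maxima over all such $h$, define

$$\phi(\lambda)=\max_h\phi_h(\lambda),\qquad\gamma_H=\max_h(\bar h-\min h),\qquad I(\gamma)=\sup_{\lambda\ge0}\bigl(\lambda\gamma-\phi(\lambda)\bigr).$$

We have $\phi(\lambda)=O(\lambda^2)$ near zero, and $\phi(\lambda)\ge\lambda\gamma_H-\ln q$. Hence for $0<\gamma<\gamma_H$ the supremum is attained at some $\lambda>0$.

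**Theorem 4.3** *Fix $H$ and $0<\gamma<\gamma_H$, and let $n$ be large. Consider 1-Lipschitz costs on $H^n$ with gap at least $\gamma n$, and assume $\theta\ge1/\mathrm{poly}(n)$.*

*(a) SA with restarts, using a linear schedule from $0$ to $\ln n$ of polynomial length, has expected convergence time at most $\mathrm{poly}(n)\,q^n\exp\bigl(-nI((1-1/e)\gamma)\bigr)$.*

*(b) Every black-box algorithm with success probability at least $1/2$ needs $q^n\exp\bigl(-nI(\gamma)-O(\sqrt n)\bigr)$ evaluations in the worst case.*

**Proof.** (a) Let $0<b<\lambda$, and let $h$ and $\rho$ attain $w_H(b)$. Then $\rho$ is proportional to $e^{-bf}$ for some 1-Lipschitz $f$. With $\mu$ uniform on $H$, Jensen's inequality gives

$$D(\rho\|\mu)=-b\rho(f)-\ln\mu(e^{-bf})\le b\bigl(\bar f-\rho(f)\bigr)\le b\,w_H(b).$$

By (1), $\lambda w_H(b)\le b\,w_H(b)+\phi(\lambda)$. Thus $w_H(b)\le\phi(\lambda)/(\lambda-b)$.

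For $\beta=(1-1/e)\lambda$ it follows that $\int_0^\beta w_H\le\phi(\lambda)$. Choose $\lambda$ to attain $I((1-1/e)\gamma)$. Then

$$\beta\gamma-\int_0^\beta w_H\ge I\bigl((1-1/e)\gamma\bigr).$$

This $\beta$ is a constant, so the schedule passes it. Apply Lemma 4.1 and Theorem 3.1 at the last step not exceeding $\beta$, as in the proof of Theorem 4.1. For a schedule of sufficient polynomial length, the error terms sum to at most 1.

(b) Normalize $h$ to vanish at one node. The 1-Lipschitz functions then form a polytope with integral vertices, and $\phi_h(\lambda)$ is convex in $h$. So $\phi$ is the maximum of finitely many smooth functions $\phi_h$, each with $h$ integer-valued.

Let $\lambda>0$ attain $I(\gamma)$. Taking one-sided derivatives at $\lambda$, we find two such functions $h_1,h_2$, possibly equal, with

$$\phi_{h_1}(\lambda)=\phi_{h_2}(\lambda)=\phi(\lambda),\qquad\phi'_{h_1}(\lambda)\le\gamma\le\phi'_{h_2}(\lambda).$$

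Neither is constant, since $\phi(\lambda)>0$.

Let $L(x)$ be the sum of $h_1$ over the first $n_1$ parameters and of $h_2$ over the rest. Put $Z=\bar L-L$, and consider the product distribution $q^{-n}e^{\lambda Z-n\phi(\lambda)}$. We can choose $n_1$ so that, under this distribution, $Z$ has mean $\gamma n+O(1)$. Its variance is $\Theta(n)$.

By the central limit theorem, the event $\gamma n\le Z\le\gamma n+\sqrt n$ has probability bounded away from zero. Each state in this event has probability at most $q^{-n}e^{nI(\gamma)+\lambda\sqrt n}$. Hence at least $q^ne^{-nI(\gamma)-O(\sqrt n)}$ states satisfy $L\le\bar L-\gamma n$. Now apply Lemma 4.3. □

**Corollary 4.2** *Consider a cost on the orderings of $n$ cities which has gap $g$ and changes by at most 1 under any segment reversal. SA with restarts, using uniformly generated reversals and a linear schedule from $0$ to $4$ of polynomial length, has expected convergence time at most $\mathrm{poly}(n)\,n!\,e^{-2g^2/n}$.*

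**Proof.** Lemmas 4.1 and 4.2 give $w(\beta)=n\beta/4$, with $\Lambda$ polynomial in $n$. Any two orderings are at most $n$ reversals apart, so $g\le R\le n$. Apply Theorem 3.1 at the last step not exceeding $\beta=4g/n$. □

## 5 Cost Functions on Random Graphs

For a problem on a dense random graph, a single move can change the cost greatly, although most moves from the same state do not. We give a bound suited to this situation. The parameters are now binary, and $\theta=1/(4n)$ as before.

### 5.1 A Modification of the Bound

Let $x^{(i)}$ be $x$ with its $i$th parameter flipped. Suppose we know a number $\sigma>0$ such that

$$\sum_{i=1}^n\bigl(C(x^{(i)})-C(x)\bigr)^2\le\sigma^2\qquad\text{for every }x. \tag{9}$$

**Lemma 5.1** *Assume (9), and let $\mu$ be the uniform distribution. For all $\nu$ and all $\beta\ge0$,*

$$D(\nu\|\mu)\le\beta^2\sigma^2/8+20n\,\iota_\beta(\nu).$$

**Proof.** Let $\kappa(b)$ be the relative entropy of a coin with probabilities $(1\pm b)/2$ from a fair coin. We claim that, for $z\ge0$ and $|b|\le1$,

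$$\kappa(b)\le z^2/2+5|b-\tanh z|. \tag{10}$$

This is immediate if $z^2/2\ge\ln2$. Otherwise $\tanh z<5/6$. We have $\kappa(\tanh z)\le z^2/2$, because the left side vanishes at $0$ and has derivative $z/\cosh^2z$. The function $\kappa$ is even and convex, with $\kappa(1)=\ln2$. Hence $\kappa(b)\le\kappa(\tanh z)+6\ln2\,(|b|-\tanh z)_+$, which proves (10).

For an edge $e=\{x,y\}$ with $C(x)\le C(y)$, put

$$\nu_e=\nu(x)+\nu(y),\qquad b_e=\frac{\nu(x)-\nu(y)}{\nu_e},\qquad z_e=\frac\beta2\bigl(C(y)-C(x)\bigr).$$

Edges with $\nu_e=0$ may be ignored. The two orientations of $e$ together contribute $\theta\nu_e(1+e^{-2z_e})|b_e-\tanh z_e|$ to the imbalance. Thus

$$\sum_e\nu_e|b_e-\tanh z_e|\le4n\,\iota_\beta(\nu).$$

The entropy of $\nu$ is at least the sum of the conditional entropies of each parameter given all the others. Therefore $D(\nu\|\mu)\le\sum_e\nu_e\kappa(b_e)$. By (9), $\sum_e\nu_ez_e^2/2\le\beta^2\sigma^2/8$. The lemma now follows from (10). □

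**Theorem 5.1** *Assume (9), and let $g$ be the gap of $C$. SA with restarts, using a linear schedule from $0$ to $3\sqrt n/\sigma$ of length $O(n^4)$, has expected convergence time*

$$O(n^4)\,2^n\exp(-2g^2/\sigma^2).$$

**Proof.** Scale the cost so that $\sigma=1$, and let $F(\lambda)=\ln\mu\bigl(e^{\lambda(\bar C-C)}\bigr)$. We first use Herbst's argument [5]. Applied to the Gibbs distribution at $\lambda$, Lemma 5.1 says that $\lambda F'(\lambda)-F(\lambda)\le\lambda^2/8$. Dividing by $\lambda^2$ and integrating gives $F(\lambda)\le\lambda^2/8$.

Since $F(\lambda)\ge\lambda g-n\ln2$, we obtain $2g^2\le n\ln2$. The same argument applies to $-C$. Hence $4g\le3\sqrt n$ and $R=O(\sqrt n)$.

Now take $\lambda=\max\{\beta,1\}$. By (1) and Lemma 5.1,

$$\bar C-\nu(C)\le\frac{F(\lambda)+D(\nu\|\mu)}\lambda\le\frac\lambda4+20n\,\iota_\beta(\nu).$$

So $w(\beta)=\max\{\beta,1\}/4$ and $\Lambda=20n$ form a depth bound, and $\int_0^\beta w\le(\beta^2+1)/8$.

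Apply Theorem 3.1 at the last step not exceeding $\beta=4g$. For a schedule of length $t$, the error $\mathcal E$ and the loss from rounding $\beta$ are together $O(n^2/\sqrt t)$. With $t=n^4$, one run therefore succeeds with probability $\Omega(2^{-n}e^{2g^2})$. □

No black-box algorithm can replace the constant 2 in the exponent by a larger one. Indeed, the costs used in Theorem 4.2 satisfy (9) with $\sigma^2=n$, and for small fixed $\gamma$ we have $K(\gamma n)=2^n\exp\bigl(-(2\gamma^2+O(\gamma^4))n\bigr)$ up to a polynomial factor.

### 5.2 Ising Problems

Let $A$ be a nonzero real symmetric matrix with zero diagonal. Write $\|A\|$ and $\|A\|_F$ for its operator and Frobenius norms, and put $r=\|A\|_F^2/\|A\|^2$.

**Corollary 5.1** *SA with restarts minimizes $x^{\mathsf T}Ax$ over $\{-1,1\}^n$ in expected time $O(n^4)\,2^n\exp\bigl(-r^2/(2\pi^2n)\bigr)$.*

**Proof.** Flipping $x_i$ changes the cost by $-4x_i(Ax)_i$, so (9) holds with $\sigma^2=16n\|A\|^2$. The mean cost is zero.

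To bound the gap we use standard Gaussian rounding. Let $x$ be the vector of signs of a centered Gaussian vector with covariance matrix $\mathrm{Id}-A/\|A\|$. Then

$$\mathbb E\,x^{\mathsf T}Ax=-\frac2\pi\sum_{i,j}A_{ij}\arcsin\frac{A_{ij}}{\|A\|}\le-\frac{2\|A\|_F^2}{\pi\|A\|}.$$

Thus $g\ge2\|A\|_F^2/(\pi\|A\|)$, and Theorem 5.1 applies. □

**Corollary 5.2** *There is an absolute constant $\epsilon>0$ with the following property. Let $np\ge\ln n$, and give the edges of the random graph $G(n,p)$ independent uniform signs. With probability tending to 1, SA with restarts minimizes the resulting Ising cost in expected time $O((2-\epsilon)^n)$.*

**Proof.** We use a bound of Bandeira and van Handel [3]. Consider a symmetric random matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by 1. If the variances in each row sum to at most $v$, then its norm is $O(\sqrt v+\sqrt{\ln n})$ with probability tending to 1.

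Here this gives $\|A\|=O(\sqrt{np})$. With probability tending to 1 we also have $\|A\|_F^2=\Theta(n^2p)$. Hence $r=\Omega(n)$, and Corollary 5.1 applies. □

The saving in the exponent is linear in $n$ at every such density. By comparison, the separators constructed in [24] for random graphs save $1/p$ parameters, although that argument allows arbitrary costs on the graph.

## 6 Conclusions

We have determined, up to a polynomial factor, the worst-case convergence time of SA with restarts for Lipschitz costs on a grid, as a function of the gap. It equals the number of evaluations that any black-box algorithm needs. The result concerns exact minimization in the worst case, and it does not say that SA is the best method for each individual instance.

Two questions remain. We do not know whether the factor $1-1/e$ in Theorem 4.3 can be removed for every graph $H$, as it can for paths. We also do not know whether restarts at one well-chosen fixed temperature attain the optimal exponent, or whether cooling is necessary.
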